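# Two-halfspace rank in the unit cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Jiang showed that the two-halfspace rank of a rational polyhedron lies between half its split rank and its split rank. This leaves the largest two-halfspace rank of a rational polytope in $[0,1]^n$ somewhere between $n/2$ and $n$. We prove that, for large $n$, it lies between $n-(\log n)^{O(1)}$ and $n-\frac1{13}\log_2 n$. Thus two-halfspace cuts save an unbounded, but only polylogarithmic, number of rounds in the worst case. For every fixed $k\ge2$ and large $n$, our example has $k$-halfspace rank at least $(n-(\log n)^{O(1)})/\log_2k$. This is optimal up to the polylogarithmic term when $k$ is a power of two. Finally, with general integer variables, every pair of positive ranks allowed by the Basu–Jiang inequalities occurs.

## 1. Closures and their ranks

The rank of a relaxation measures how many rounds of cutting planes are needed to reach its integer hull $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. Basu and Jiang [2] introduced the *$k$-halfspace closure*
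$$\mathcal H_k(P)=\bigcap\{Q_I:\ Q\supseteq P\text{ is an intersection of $k$ rational halfspaces}\}.$$
We apply this definition to arbitrary compact convex sets. The Chvátal–Gomory (CG) closure is $\mathcal C=\mathcal H_1$, and the *two-halfspace closure* is $\mathcal T=\mathcal H_2$. The *split closure* is
$$\mathcal S(P)=\bigcap_{\pi\in\mathbb Z^n}\operatorname{conv}\{x\in P:\pi\cdot x\in\mathbb Z\}.$$
For a closure $\mathcal O$, let $\operatorname{rank}_{\mathcal O}(P)$ be the least $r$ with $\mathcal O^r(P)=P_I$.

For a rational polyhedron $P$, it is shown in [2] that $\mathcal T(P)$ is a rational polyhedron and that
$$\mathcal C(\mathcal S(P))\subseteq\mathcal T(P)\subseteq\mathcal S(P),\qquad \tfrac12\operatorname{rank}_{\mathcal S}(P)\le\operatorname{rank}_{\mathcal T}(P)\le\operatorname{rank}_{\mathcal S}(P).\tag{1.1}$$

**Polytopes in the unit cube.** The largest split rank in $[0,1]^n$ is exactly $n$ [1, 5]. In view of (1.1), three questions arise.

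1. How many of these $n$ rounds can two-halfspace cuts be guaranteed to save?
2. How much more is gained by using $k$ halfspaces?
3. Is there any relation between the two ranks other than (1.1)?

Our main result is a lower bound for the first two questions.

**Theorem 1.1.** There are an absolute constant $C$ and, for all large $n$, half-integral polytopes $P_n\subseteq[0,1]^n$ with the following property. For every $k\ge2$ and $n\ge n_0(k)$,
$$\operatorname{rank}_{\mathcal H_k}(P_n)\ge\frac{n-(\log_2n)^C}{\log_2k}.$$
The integer hull of $P_n$ is a knapsack polytope.

The proof allows $C=1000$; we have not optimized it. The next theorem shows that the leading constant is exact for powers of two, and that for $k=2$ the error term must be at least logarithmic.

**Theorem 1.2.** Let $P\subseteq[0,1]^n$ be a rational polytope.

(a) $\operatorname{rank}_{\mathcal H_k}(P)\le\lceil n/\lfloor\log_2k\rfloor\rceil$ for all $k\ge2$.

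(b) If $P_I=\emptyset$, then $\operatorname{rank}_{\mathcal T}(P)\le\lceil n/2\rceil$.

(c) If $n$ is larger than an absolute constant, then $\operatorname{rank}_{\mathcal T}(P)\le n-\frac1{13}\log_2n$.

Part (a) is a routine adaptation of Balas' sequential convexification [1]. Part (b) shows that integer-free examples, including the standard example of split rank $n$, cannot prove Theorem 1.1 for $k=2$.

The answer to the third question is no.

**Theorem 1.3.** For all integers $1\le t\le s\le2t$ there is a rational polytope in $\mathbb R^{s+t+2}$ with two-halfspace rank $t$ and split rank $s$.

**A comparison with earlier lower bounds.** Dash and Dubey [6] showed that the cropped cube has $k$-dimensional lattice rank $\lceil n/k\rceil$, which gives the same lower bound for $\mathcal H_k$. They also note that the counting argument of Chvátal, Cook and Hartmann [4] gives $\Omega(n/\log(nk))$, even for a stronger closure. Linear lower bounds on the two-halfspace rank of Tseitin polytopes follow from [6, 8]. For $k=2$, the best published bound we know of is $\lceil n/2\rceil$.

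**Diophantine approximation.** Rothvoß and Sanità [12] proved that CG cuts make slow progress towards a knapsack inequality whose normal is hard to approximate by short integer vectors. Their quadratic bound is now known to be optimal [7]. We borrow their idea. Here, however, disjunctions can fix any variables they like, so the hardness must survive on faces of polylogarithmic dimension. We therefore build the normal from many layers and change layers as variables become fixed.

The proof traces a derivation backwards from the knapsack inequality, counting the solutions at which the current inequality is nearly tight. Passing from a cut to one of its $k$ halfspaces divides this count by about $k$. Passing from a sum of cuts to a summand costs only polylogarithmically many bits over the whole derivation.

## 2. Proof of Theorem 1.1

Throughout this section $k$ is fixed and $n$ is large. Put
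$$\nu=\lceil\log_2n\rceil,\quad\tau=\nu^4,\quad D=\nu^7,\quad b=D^{10},\quad R=2^{30\nu^{65}},\quad\Delta=R^{2/3}.$$
Then $(nR)^\tau\le2^{b/100}$, and $R$ exceeds every fixed power of $n$.

We first record three known facts. A set $Y\subseteq\{0,1\}^d$ *shatters* $I$ if it projects onto all of $\{0,1\}^I$.

**Theorem 2.1** (Sauer–Shelah [13]). If $|Y|>\sum_{i<m}\binom di$, then $Y$ shatters a set of size $m$. In particular, if $|Y|\ge2^{0.95d}$, then $Y$ shatters a set of size at least $d/3$.

**Theorem 2.2** (Håstad [9]). Let $\Gamma\subseteq\mathbb R^d$ be a lattice and $p\in\mathbb R^d$. Suppose $\operatorname{dist}(v\cdot p,\mathbb Z)\le\eta\|v\|_2$ whenever $v\cdot\Gamma\subseteq\mathbb Z$. Then $\operatorname{dist}(p,\Gamma)\le(6d^2+2)\eta$.

For full-rank lattices this is the result of [9], with constant $6d^2+1$. In general, apply it within the span of $\Gamma$. Short vectors $v$ orthogonal to that span show that $p$ is within $\eta$ of it.

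The *dyadic classes* are $\{0\}$ and the intervals $(2^{i-1},2^i]$, $i\in\mathbb Z$. The following is a form of a lemma of Goemans (see [11]).

**Proposition 2.3.** The nonnegative values of a linear function on $\{0,\pm1\}^{n+1}$ meet at most $n^2$ dyadic classes.

*Proof.* Choose one vector from every second nonzero class that is met, $q$ vectors in all. Their $2^q$ subset sums are distinct. Hence $2^q\le(2q+1)^{n+1}$, so $q=O(n\log n)$. ∎

### The polytope

We will choose *layers* $u^1,\dots,u^\tau\in\{0,\dots,R-1\}^n$. A *block* is a set $J$ of $b$ coordinates.

For each block $J$ and each $t$, some $2^{0.99b}$ points of $\{0,1\}^J$ have the same inner products with $u^1,\dots,u^{t-1}$. By Theorem 2.1, they contain a set $A_J$ that projects bijectively onto $\{0,1\}^{J'}$ for some $J'\subseteq J$ with $|J'|\ge b/3$. Fix $A_J$ by a rule that uses only $u^1,\dots,u^{t-1}$. We suppress its dependence on $t$, and define
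$$\varphi_J(e)=\big|\mathbb E_{y\in A_J}\exp(2\pi\mathrm i\,e\cdot y)\big|,\qquad\operatorname{osc}_J(e)=\max_{y,y'\in A_J}e\cdot(y-y').$$

**Definition 2.4.** The block $J$ is *$t$-good* if, for all $\xi\in[1/R,b^{-2}]$,
$$\varphi_J(\xi u^t)\le\tfrac34\qquad\text{and}\qquad\operatorname{osc}_J(\xi u^t-\pi)>D\quad\text{for all }\pi\in\mathbb Z^J.$$
A *$t$-frame* is a family of disjoint $t$-good blocks. A set shatters a frame if it shatters the union of its blocks.

Taking $\xi=1/R$ shows that a $t$-good block satisfies
$$R/5\le\operatorname{osc}_J(u^t)\le bR.\tag{2.1}$$

**Lemma 2.5.** The layers can be chosen so that the following holds for every set $I$ of $m\ge b^2$ coordinates. For all but fewer than $\nu$ values of $t$, every subset of $I$ of size at least $m/3$ contains a $t$-frame with $\lfloor m/(10b)\rfloor$ blocks.

*Proof.* Let $u^t=\lfloor\tilde u^t\rfloor$, where the $\tilde u^t$ are independent and uniform in $[0,R)^n$. Condition on the layers before $t$ and fix a block $J$.

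The integral of $\varphi_J^{2b}$ over the torus $(\mathbb R/\mathbb Z)^J$ is the probability that two sums of $b$ independent uniform points of $A_J$ coincide. Looking only at $J'$ bounds it by $\big(\binom{2b}b4^{-b}\big)^{b/3}\le b^{-b/6}$. Hence $\mathcal B=\{\varphi_J\ge1/2\}$ has measure at most $4^bb^{-b/6}$. Multiplication by $12D$ increases this measure by a factor of at most $(12D)^b$. Moreover, $\operatorname{osc}_J(e)\le2D$ implies $e/(12D)\in\mathcal B$.

Cover $[1/R,b^{-2}]$ by a grid of spacing $1/(b^2R)$, which has at most $2^b$ points. If $\xi'$ is the grid point nearest to $\xi$, then $\|\xi u^t-\xi'\tilde u^t\|_1\le2/b$ on $J$. So if $J$ is not $t$-good, some grid point satisfies $\xi'\tilde u^t\in\mathcal B\cup12D\mathcal B$. The density of $\xi'\tilde u^t$ on the torus is at most $2^b$. Thus $J$ fails to be good with probability at most
$$O(1)^bD^bb^{-b/6}\le b^{-b/20}.$$
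These events are conditionally independent for disjoint blocks.

Now fix $I$ and put $L=\lfloor m/(10b)\rfloor$. If a subset of size at least $m/3$ has no frame with $L$ blocks, then at least $L$ of its first $2L$ consecutive blocks are not good. So $t$ is exceptional for $I$ with conditional probability at most $2^m2^{2L}b^{-bL/20}\le8^{-m}$. The probability that some $I$ has $\nu$ exceptional layers is at most $\sum_{m\ge b^2}n^m\tau^\nu8^{-m\nu}<1$. ∎

Fix such layers and let $c=\sum_t(2nR)^{\tau-t}u^t$. For $w\in\{0,\pm1\}^n$, the sign of $c\cdot w$ is that of the first nonzero $u^t\cdot w$. Let $\delta$ be a most frequent value of $c\cdot z$ on $\{0,1\}^n$, and put
$$B=\{z\in\{0,1\}^n:c\cdot z=\delta\},\qquad S=\{z\in\{0,1\}^n:c\cdot z\le\delta\}.$$
Then $|B|\ge2^n/(nR)^\tau\ge2^{n-b}$. Define
$$P_n=\operatorname{conv}\big(S\cup\{\text{midpoints of the edges of }[0,1]^n\}\big).$$
Its set of integer points is $S$.

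**Definition 2.6.** An affine function $f(x)=a\cdot x-\alpha$ is *valid* if $f\le0$ on $S$.

A *$t$-move* is a vector $w\in\{0,\pm1\}^n$ orthogonal to $u^1,\dots,u^{t-1}$. Its *height* is $u^t\cdot w$. It is *short* if it has at most $b^5$ nonzero entries, and *available at $z$* if $z+w\in\{0,1\}^n$.

For valid $f$ and $z\in B$, let $\Lambda_z^t(f)\ge0$ be the maximum of $a\cdot w$ over short $t$-moves of height at most $R$ that are available at $z$. The *depth* of $z$ is
$$\ell_z^t(f)=-Rf(z)/\Lambda_z^t(f),$$
with value $\infty$ if the denominator is zero.

Depth is slack measured in units of layer $t$. There are at most $2^{3\nu b^5}$ short moves. Validity gives
$$a\cdot w\le-f(z)\quad\text{for every $t$-move $w$ of negative height available at }z\in B.\tag{2.2}$$
Also, $z+w/2\in P_n$ for every move $w$ available at $z\in B$. Therefore
$$f\le0\text{ on }P_n\quad\Longrightarrow\quad\ell_z^t(f)\ge R/2\ \text{ for all }z\in B.\tag{2.3}$$

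### Good blocks and frames

Fix $t$ and write $u=u^t$. A *move of* a frame is a sum of one vector from $A_J-A_J$ for each of its blocks $J$. It is a $t$-move.

**Lemma 2.7.** For every integer $x$ with $|x|\le3bR$, a $t$-frame with $b^4$ blocks has a move $w$ with $|u\cdot w-x|<\Delta$.

*Proof.* Choose $y_J,y'_J\in A_J$ and $N,N'\in\{0,\dots,\Delta-1\}$ independently and uniformly. Let $Z=\sum_Ju\cdot(y_J-y_J')+N-N'$. Its characteristic function $\Phi(\xi)=\mathbb E\cos(2\pi\xi Z)$ is nonnegative, and
$$\Pr(Z=x)=\int_{-1/2}^{1/2}\Phi(\xi)\cos(2\pi\xi x)\,d\xi.$$

For $|\xi|\le1/(18bR)$ the cosine is at least $1/2$. Since $|Z|\le2b^5R$, we have $\Phi\ge1/2$ for $|\xi|\le1/(12b^5R)$. So this range contributes at least $1/(24b^5R)$.

For $1/(18bR)\le|\xi|\le b^{-2}$, some integer $j\le18b$ has $j|\xi|\in[1/R,b^{-2}]$. The inequality $1-\varphi_J(je)^2\le j^2(1-\varphi_J(e)^2)$ gives $\varphi_J(\xi u)^2\le1-1/(800b^2)$. Hence $\Phi\le e^{-b^2/800}$.

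For $|\xi|\ge b^{-2}$, the factor coming from $N-N'$ gives $\Phi\le b^4/\Delta^2$. The last two bounds are $o(1/(b^5R))$, so $\Pr(Z=x)>0$. ∎

The next lemma produces integer vectors that may lead outside the cube. This is allowed because $\mathcal H_k$ takes the hull of all integer points of $Q$.

**Lemma 2.8.** Let $J$ be $t$-good, and let $e_j=a_j-\lambda_ju$ for $0\le j\le k$, with $a_j$ rational and $\lambda_j$ real. For every real $x$ with $|x|\le R/2$ there is $w\in\mathbb Z^J$ such that
$$|u\cdot w-x|\le\Delta,\qquad|e_j\cdot w|\le O_k(1/D)\operatorname{osc}_J(e_j)\quad\text{for all }j.$$

*Proof.* Let $\Gamma_0=\mathbb Z^J\cap\operatorname{span}(A_J-A_J)$ and $\rho_j=\operatorname{osc}_J(e_j)$. Omit the indices with $\rho_j=0$, since those $e_j$ vanish on $\Gamma_0$. Let $\Gamma$ be the image of $\Gamma_0$ under
$$w\mapsto\big(u\cdot w/\Delta,\ (e_j\cdot w/\rho_j)_j\big).$$
It is a lattice, being an invertible linear image of the lattice $\{(u\cdot w,(a_j\cdot w)_j):w\in\Gamma_0\}$.

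Suppose $v=(\xi\Delta,\zeta)$ is integral on $\Gamma$. As $\Gamma_0$ is a direct summand of $\mathbb Z^J$, the functional $\xi u+\sum_j\zeta_je_j/\rho_j$ agrees on $\Gamma_0$ with some $\pi\in\mathbb Z^J$. Hence $\operatorname{osc}_J(\xi u-\pi)\le\|\zeta\|_1$.

We claim that $\operatorname{dist}(\xi x,\mathbb Z)\le\|v\|_1/D$. This is trivial for $\xi=0$, and there are three other cases.

- If $|\xi|\ge b^{-2}$, then $|\xi|\Delta\ge D$.
- If $1/R\le|\xi|\le b^{-2}$, then $\|\zeta\|_1>D$ by goodness.
- If $0<|\xi|<1/R$, apply goodness to $i\xi$ and $i\pi$, where $i=\lceil1/(|\xi|R)\rceil$. This gives $\|\zeta\|_1>D/i\ge D|\xi|R/2\ge D|\xi x|$.

Now apply Theorem 2.2 to the point $(x/\Delta,0,\dots,0)$. ∎

On a frame shattered by nearly tight points, a valid function must be close to a multiple of the layer.

**Lemma 2.9.** Let $Y\subseteq B$ shatter a $t$-frame $G$ with $L\ge b^{10}$ blocks. There are a short $t$-move $w_G$ of height in $(0,R]$, depending only on $G$, and a point $z_G\in Y$ at which it is available, with the following property.

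For every valid $f(x)=a\cdot x-\alpha$ with $-f\le\sigma$ on $Y$, there is $\lambda\ge0$ such that, with $E=3\sigma+6\lambda\Delta$,

1. $\sum_{J\in G}\operatorname{osc}_J(a-\lambda u)\le2\sigma+4\lambda\Delta$;
2. $\lambda R-E\le a\cdot w_G\le\Lambda^t_{z_G}(f)\le\lambda R+E$;
3. $\Lambda^{t'}_{z_G}(f)\le E$ for all $t'>t$.

*Proof.* Let $\Theta(\lambda)$ be the sum in part 1, and let $\lambda_0\ge0$ minimize it. Let $G_0$ consist of the $b^4$ blocks with the smallest terms at $\lambda_0$. Write $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ is the sum over $G_0$, and let $\lambda\ge0$ minimize $\Theta_1$.

By (2.1) and the triangle inequality,
$$|\lambda-\lambda_0|(L-b^4)R/5\le\Theta_1(\lambda)+\Theta_1(\lambda_0)\le2\Theta(\lambda_0).$$
Consequently,
$$\Theta_0(\lambda)\le\frac{b^4}L\Theta(\lambda_0)+b^5R|\lambda-\lambda_0|\le\tfrac14\Theta(\lambda).$$

Since the right derivative of $\Theta_1$ at $\lambda$ is nonnegative, some move $d$ of $G\setminus G_0$ has $(a-\lambda u)\cdot d=\Theta_1(\lambda)$ and $u\cdot d\le0$. If $\lambda>0$, another such maximizer has nonnegative height. Changing one block at a time, we may then assume $-2bR\le u\cdot d\le0$.

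Apply Lemma 2.7 to $G_0$ with $x=\min(-u\cdot d,2bR)-\Delta$, obtaining $d_0$. Then $w=d+d_0$ has negative height and $\lambda u\cdot w\ge-2\lambda\Delta$. By shattering, $w$ is available at a point of $Y$. So (2.2) gives
$$\sigma\ge a\cdot w\ge\Theta_1(\lambda)-\Theta_0(\lambda)-2\lambda\Delta\ge\tfrac12\Theta(\lambda)-2\lambda\Delta.$$
This proves part 1. In particular, every move $w$ of $G$ satisfies
$$|a\cdot w-\lambda u\cdot w|\le2\sigma+4\lambda\Delta.\tag{2.4}$$

Apply Lemma 2.7 to disjoint groups of $b^4$ blocks to choose, independently of $f$ and $Y$:

- one move $w_G$ of height in $(R-2\Delta,R)$;
- $b^5+1$ moves of height in $(-R-2\Delta,-R)$;
- $b^5+1$ moves of height in $(-2\Delta,0)$.

By shattering, all of them are available at some $z_G\in Y$. The first two inequalities in part 2 follow from (2.4) and the definition of $\Lambda$.

Let $w$ be a short $t$-move of height at most $R$, available at $z_G$. Its support misses that of some move $w'$ of the second kind. Applying (2.2) to $w+w'$ and (2.4) to $w'$ gives $a\cdot w\le\lambda R+E$. Finally, a $t'$-move with $t'>t$ is a $t$-move of height zero. Combining it with a move of the third kind proves part 3. ∎

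### Going back one round

**Definition 2.10.** Let $10b^{11}\le m\le n$ and $L=\lfloor m/(10b)\rfloor$. From now on, frames have $L$ blocks. A nonempty $X\subseteq B$ is *$(t,m)$-rich* if every $Y\subseteq X$ with $|Y|\ge2^{-m/20}|X|$ shatters a $t$-frame.

Given such an $X$, let $\mathcal W(Y)$ be the set of moves $w_G$ of all $t$-frames shattered by $Y$. For valid $f$, and with $\theta=6\nu$, define
$$\psi_M(f,z)=\max\Big(0,\,1-\frac{\ell_z^t(f)}M\Big),\qquad\Psi_M(f)=\max_{\substack{U\subseteq X\\ \mathcal W(U)\ne\emptyset}}\frac{\sum_{z\in U}\psi_M(f,z)}{|\mathcal W(U)|^\theta}.$$

The potential $\Psi_M$ is unchanged by positive scaling of $f$. Its denominator lies between $1$ and $2^{\theta b^6}$. The denominator will force any two substantial parts of a maximizing set to share a move.

In the next two lemmas $X$ is $(t,m)$-rich, $\varepsilon=\nu b/(mD)$, and we assume
$$R^{0.7}\le M\le R^{0.8},\qquad\Psi_M(f_0)\ge2^{-m/30}|X|.\tag{2.5}$$
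We write $a_j$ for the linear part of $f_j$ and omit the superscript $t$.

**Lemma 2.11.** Let $f_0,\dots,f_k$ be valid and rational, and assume (2.5). Suppose every integer point with $f_1,\dots,f_k\le0$ satisfies $f_0\le0$. Then some $j\ge1$ satisfies
$$\Psi_{(1+\varepsilon)M}(f_j)\ge(1-n^{-2})\Psi_M(f_0)/k.$$

*Proof.* Partition $X$ by the values $\Lambda_z(f_j)$ and the dyadic classes of $-f_j(z)$, for $0\le j\le k$. By Proposition 2.3 there are at most $2^{b^6}$ parts. The parts that shatter no frame contain at most $2^{b^6-m/20}|X|\le n^{-3}\Psi_M(f_0)$ points altogether.

Let $z$ have $\ell:=\ell_z(f_0)<M$ and lie in a part that shatters a frame. Put $g_j=-f_j(z)$. Lemma 2.9, with $\sigma=2g_j$, gives $\lambda_j\ge0$ with
$$|\Lambda_z(f_j)-\lambda_jR|\le6(g_j+\lambda_j\Delta).\tag{2.6}$$
By part 1 of that lemma and averaging, one block $J$ satisfies
$$\operatorname{osc}_J(a_j-\lambda_ju)\le4(k+1)(g_j+\lambda_j\Delta)/L\quad\text{for all }j.$$
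So for each $|x|\le R/2$, Lemma 2.8 gives an integer vector $w$ with
$$|a_j\cdot w-\lambda_jx|\le\eta g_j+2\lambda_j\Delta\quad\text{for all }j,$$
where $\eta=O_k(1/(LD))=o(\varepsilon)$. We may assume $\eta\ge1/n$.

Since $g_0\le R^{-0.2}\Lambda_z(f_0)$, inequality (2.6) gives $\lambda_0>0$ and $g_0\le(1+\eta)\lambda_0\ell$. Take $x=(1+\eta)^2\ell+3\Delta$. Then $f_0(z+w)\ge\lambda_0\Delta>0$. By hypothesis, some $j\ge1$ satisfies
$$0<f_j(z+w)\le\lambda_j(x+2\Delta)-(1-\eta)g_j.$$
Thus $\lambda_j>0$ and $g_j\le2R^{0.8}\lambda_j$, so (2.6) gives $\Lambda_z(f_j)\ge(1-\eta)\lambda_jR$. It follows that $\ell_z(f_j)\le(1+5\eta)(\ell+5\Delta)$. Since $(1+5\eta)(M+5\Delta)\le(1+\varepsilon)M$, we obtain
$$\psi_{(1+\varepsilon)M}(f_j,z)\ge\frac{M-\ell}{M+5\Delta}\ge(1-n^{-3})\psi_M(f_0,z).$$
Sum over a set $U$ attaining $\Psi_M(f_0)$, and choose the best of the $k$ indices. ∎

**Lemma 2.12.** Let $f_0=f_1+\dots+f_p$, where $p\le n+1$ and all $f_j$ are valid, and assume (2.5). Then some $j\ge1$ satisfies
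$$\Psi_{(1+\varepsilon)M}(f_j)\ge(1-n^{-2})\Psi_M(f_0).$$

*Proof.* Let $U$ attain $\Psi_M(f_0)$. By richness we may delete its points of weight zero. Let $\mu$ be the probability measure on $U$ proportional to $\psi_M(f_0,\cdot)$, and call $Y\subseteq U$ *heavy* if $\mu(Y)>2^{-\theta}$.

By (2.5), a heavy set has at least $2^{-m/20}|X|$ points, so it shatters a frame. Maximality of $U$ gives $\mu(Y)\le(|\mathcal W(Y)|/|\mathcal W(U)|)^\theta$. Thus $\mathcal W(Y)$ contains more than half of $\mathcal W(U)$, and
$$\mathcal W(Y)\cap\mathcal W(Y')\ne\emptyset\quad\text{for all heavy }Y,Y'.\tag{2.7}$$

Partition $U$ by the dyadic class of $\Lambda_z(f_0)$. Let $\bar\Lambda$ be the right endpoint of the highest heavy class, and put $U_0=\{z\in U:\Lambda_z(f_0)\le\bar\Lambda\}$. By Proposition 2.3, $\mu(U_0)\ge1-n^22^{-\theta}$. On $U_0$ we have $0\le-f_j\le-f_0\le R^{-0.2}\bar\Lambda$.

Put $\gamma=R^{-0.1}\bar\Lambda$, and write $x\approx y$ for $x=(1+O(R^{-0.04}))y$. For any frame $G$ shattered by a subset of $U_0$, part 2 of Lemma 2.9 gives
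$$\Lambda_{z_G}(f_j)+\gamma\approx a_j\cdot w_G+\gamma\qquad(0\le j\le p),\tag{2.8}$$
because $E\le3R^{-0.1}(\lambda R+\gamma)$.

Let $x_j$ be the largest number for which $\{z\in U_0:\Lambda_z(f_j)+\gamma\ge x_j\}$ is heavy. Let $x_j^-\le x_j$ be the smallest number for which $\{z\in U_0:\Lambda_z(f_j)+\gamma\le x_j^-\}$ is heavy. Applying (2.7) and (2.8) to these two sets shows that $x_j^-\approx x_j$. Note that $x_0\ge\bar\Lambda/2$.

For each $j$, the values outside $[x_j^-,x_j]$ have mass at most $2^{1-\theta}$ in $U_0$. Hence there is $U_1\subseteq U_0$ with $\mu(U_1)\ge1-n^{-3}$ on which $\Lambda_z(f_j)+\gamma\approx x_j$ for all $j$. Applying (2.8) to a frame shattered by $U_1$ gives
$$\sum_{j\ge1}x_j\approx a_0\cdot w_G+p\gamma\approx x_0.$$

Let $K$ be the set of $j\ge1$ with $x_j\ge R^{-0.05}\bar\Lambda$, and put $x=\sum_{j\in K}x_j$. For $z\in U_1$ we have $x\approx\Lambda_z(f_0)$, and $x_j\approx\Lambda_z(f_j)$ for $j\in K$. Therefore
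$$\sum_{j\in K}\frac{x_j}x\ell_z(f_j)\approx-\frac Rx\sum_{j\in K}f_j(z)\le-\frac Rxf_0(z)\approx\ell_z(f_0).$$
In particular, the left side is at most $(1+\varepsilon)\ell_z(f_0)$. By convexity,
$$\sum_{j\in K}\frac{x_j}x\psi_{(1+\varepsilon)M}(f_j,z)\ge\psi_M(f_0,z).$$
The coefficients do not depend on $z$. Sum over $U_1$, choose the best $j$, and divide by $|\mathcal W(U)|^\theta$. ∎

Condition (2.5) eventually fails as we go back. The last lemma restores it by passing to an earlier layer.

**Lemma 2.13.** Let $V\subseteq B$ with $|V|\ge2^N$ and $N\ge b^{12}$, and put $m=\lfloor N/(2\nu)\rfloor$. Let $f$ be valid. Suppose that either

- $t'=\tau+1$ and $f(x)=c\cdot x-\delta$, or
- $\nu<t'\le\tau$ and $\ell_z^{t'}(f)\le R^{0.8}$ for all $z\in V$.

Then there are $t\in[t'-\nu,t'-1]$ and a $(t,m)$-rich set $X\subseteq V$ with
$$|X|\ge|V|/(2\nu),\qquad\Psi_{R^{0.7}}(f)\ge2^{-\theta b^6-2}|X|.$$

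*Proof.* Repeatedly remove from $V$ a piece of $2^m$ points that shatters some set of $m$ coordinates. By Theorem 2.1, this can continue until at most $n^m\le|V|/2$ points remain. By Lemma 2.5, each piece has a layer in $[t'-\nu,t'-1]$ that is not exceptional for its shattered set. Choose one for each piece, and let $X$ be the union of the pieces with the most frequent choice $t$.

A subset of $X$ of density at least $2^{-m/20}$ has at least $2^{0.95m}$ points in some piece. It therefore shatters a third of the coordinates of that piece, and hence a $t$-frame. So $X$ is rich.

Partition $X$ by the value of $\Lambda_z^t(f)$ and, in the second case, of $\Lambda_z^{t'}(f)$. There are at most $2^{b^6}$ parts, so those that shatter a frame cover at least half of $X$. Consider a point $z$ in such a part.

In the first case, $f(z)=0$ and $\Lambda_z^t(f)\ge c\cdot w_G>0$, so $z$ has depth zero. In the second case, apply Lemma 2.9 with $\sigma=R^{-0.2}\Lambda_z^{t'}(f)$. Part 3 gives $0<\Lambda_z^{t'}(f)\le7\lambda\Delta$, so $\sigma\le\lambda\Delta$. Part 2 then gives $\Lambda_z^t(f)\ge\lambda R/2$, so $\ell_z^t(f)\le2\Delta$.

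In both cases $\psi_{R^{0.7}}(f,z)\ge1/2$. Take $U=X$ in Definition 2.10. ∎

*Proof of Theorem 1.1.* Write $K_i=\mathcal H_k^i(P_n)$, and suppose $c\cdot x\le\delta$ holds on $K_r$.

*One step.* For $i\ge1$, call a rational affine function a *cut* if it is nonpositive on $Q_I$ for some intersection $Q\supseteq K_{i-1}$ of $k$ rational halfspaces. The cuts define $K_i$, and they include the bounds of the cube and the constant $-1$.

Let $f\le0$ on $K_i$ and $\eta>0$. By compactness, finitely many cuts imply $f\le\eta$. By Farkas' lemma and Carathéodory's theorem, $f-\eta$ is a sum of positive multiples of at most $n+1$ cuts. Also $\Psi_M(f-\eta)\to\Psi_M(f)$ as $\eta\to0$. So, as long as (2.5) holds, Lemmas 2.12 and 2.11 give a function $f'\le0$ on $K_{i-1}$ with
$$\Psi_{(1+\varepsilon)^2M}(f')\ge(1-n^{-2})^3\Psi_M(f)/k.$$

*One phase.* Start from data $(f,V,N,t')$ as in Lemma 2.13, with $f\le0$ on some $K_i$. Take the resulting $t$ and $X$, set $M=R^{0.7}$, and go back $\rho=\lfloor m/(50\log_2k)\rfloor$ steps.

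During the phase, $M$ grows by a factor of at most $e^{2\varepsilon m}=e^{2\nu^{64}}\le R^{0.1}$. The potential stays above
$$k^{-\rho}2^{-\theta b^6-3}|X|\ge2^{-m/30}|X|.$$
Thus (2.5) holds throughout. The phase cannot reach $K_0$, because there the potential vanishes by (2.3).

At the end of the phase, let $V'$ be the set of points of $X$ with positive weight. They have depth at most $R^{0.8}$ in layer $t$, and $|V'|\ge2^{N'}$ for
$$N'=N-\rho\log_2k-b^7.$$

*All phases.* Start with $f=c\cdot x-\delta$, $V=B$, $N=n-b$ and $t'=\tau+1$. Repeat phases until $N<b^{12}$. Each phase lowers $N$ by at least $N/(200\nu)$, so there are at most $200\nu^2$ phases. They use at most $200\nu^3<\tau-\nu$ layers, so Lemma 2.13 remains applicable. Adding up the steps gives
$$r\log_2k\ge n-b-b^{12}-200\nu^2b^7\ge n-2\nu^{840}.\qquad∎$$

## 3. Proof of Theorem 1.2

For a face $F$ of the cube, let $d_F$ be the affine function that equals the $\ell_1$-distance to $F$ on the cube. All two-halfspace cuts in this section come from one rule.

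**Lemma 3.1.** Let $K\subseteq[0,1]^n$ be compact and convex, let $\pi\in\mathbb Z^n$, and let $f$ be affine with integer coefficients. If $f<1$ on $\{x\in K\cap F:\pi\cdot x\in\mathbb Z\}$, then $f\le0$ on $\mathcal T(K)\cap F$. The same holds for any compact convex $K$ if $F=\mathbb R^n$.

*Proof.* By compactness, for a large integer $L$ the function $f'=f-Ld_F$ is less than $1$ on $\{x\in K:\pi\cdot x\in\mathbb Z\}$. If $F=\mathbb R^n$, take $f'=f$.

The convex set $K\cap\{f'\ge1\}$ therefore lies in a strip $\pi_0<\pi\cdot x<\pi_0+1$ with $\pi_0\in\mathbb Z$. Choose rational halfspaces containing $K$ and missing, respectively, $\{f'\ge1,\ \pi\cdot x\le\pi_0\}$ and $\{f'\ge1,\ \pi\cdot x\ge\pi_0+1\}$. Every integer point in both halfspaces has $f'\le0$. ∎

We call the case $\pi=0$ *rounding*.

**Lemma 3.2.** If a $d$-dimensional face $F$ contains no integer point of $P$, then $\mathcal T^{\lceil d/2\rceil}(P)\cap F=\emptyset$.

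*Proof.* We show by induction that $\mathcal T^r(P)$ misses all faces of $F$ of dimension at most $2r$. Let $G\subseteq F$ have dimension $2r+1$. Apply Lemma 3.1 with $f=1-d_G$ and with $\pi$ a free coordinate of $G$. It gives $d_G\ge1$ on $\mathcal T^{r+1}(P)\cap F$. This also excludes all faces of dimension $2r+2$, since each of their points is within $1/2$ of a facet. ∎

For $x\in F$, let $|x|$ be the sum of the coordinates that are free in $F$.

**Lemma 3.3.** Let $\dim F=d$ and $s\in\mathbb Z$. If $|z|\le s$ for all integer $z\in P\cap F$, then $|x|\le s$ holds on $F$ after at most $5d/6+2$ rounds of $\mathcal T$.

*Proof.* By Lemma 3.2 we may assume $0\le s<d$. Setting $s+1$ free coordinates to one gives a face with no integer point of $P$. By Lemma 3.2 and rounding, after at most $(d-s)/2+1$ rounds every sum of $s+1$ free coordinates is at most $s$.

Suppose this bound holds for sums of $j$ coordinates, and $j>ps$. By averaging, sums of at most $j+p$ coordinates are at most $s(j+p)/j<s+1$. One rounding extends the bound to them.

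Use $p=1$ for $s$ rounds, then $p=2$ for $\lceil s/2\rceil$ rounds, and then $p=3$. After $N$ rounds we have $j\ge3N+1-s-\lceil s/2\rceil$. So $j\ge d$ after at most $d/3+s/2+1$ rounds. Adding the two counts gives the claim. ∎

Call $e\in\mathbb R^d$ *doubling* if $|e_{i+1}|\ge2|e_i|$ for all $i<d$. The next two facts are essentially known; see [10] and [3], respectively. We prove the versions needed here.

**Lemma 3.4.** Let $e$ be doubling and $x\in[0,1]^d$. If $d_G(x)\ge1$ for every face $G\subseteq\{y:e\cdot y>\beta\}$, then $e\cdot x\le\beta$.

*Proof.* By complementing variables, assume $e\ge0$. The whole cube is not such a face, so there is a lexicographically largest vertex $z$ with $e\cdot z\le\beta$, where coordinate $d$ is the most significant.

Let $O=\{j:z_j=1\}$. For $i\notin O$, consider the face on which coordinate $i$ and all later coordinates in $O$ equal one. Its vertices are lexicographically larger than $z$, so the hypothesis gives $x_i\le\sum_{j\in O,\,j>i}(1-x_j)$. Hence
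$$e\cdot(x-z)\le\sum_{j\in O}(1-x_j)\Big(\sum_{i<j}e_i-e_j\Big)\le0.\qquad∎$$

**Lemma 3.5.** Among any $d+d^24^d$ nonnegative numbers, some $d$ can be written as $\gamma+e_1,\dots,\gamma+e_d$, where $e$ is doubling and either $\gamma=0$ or $\gamma\ge\|e\|_1$.

*Proof.* Starting from the smallest number, greedily pick numbers at least twice the previous one. If we obtain $d$ of them, take $\gamma=0$. Otherwise there are fewer than $d$ zeros, and the positive numbers lie in fewer than $d$ intervals of the form $[v,2v)$. So $4^d$ of them lie in one interval $[v,(1+1/d)v]$.

We claim that any $2^{p+q}$ numbers contain a nondecreasing sequence $x_0,\dots,x_p$ or a nonincreasing sequence $x_0,\dots,x_q$ whose differences $x_i-x_0$ are doubling. This is trivial if $pq=0$. Otherwise, by symmetry, assume that the smaller half of the numbers lie at or below the midpoint of their full range. Apply induction to that half with $(p-1,q)$. If it returns the first kind of sequence, append the largest number.

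Now take $p=q=d$ and $\gamma=x_0$. ∎

*Proof of Theorem 1.2.* Part (b) is Lemma 3.2. For the other parts, let $a\cdot x\le\alpha$ be an inequality with integer coefficients that is valid for $P_I$.

For (a), put $d=\lfloor\log_2k\rfloor$. The proof of Lemma 3.1 applies to $\mathcal H_k$ with the $2^d$-term disjunction on $d$ binary variables, using one halfspace for each term. So if the inequality holds on all faces of dimension at most $j$, it holds on all faces of dimension at most $j+d$ one round later. Initially it holds for $j=0$.

For (c), complement variables so that $a\ge0$. Lemma 3.5 gives a set $I$ of $d=(\frac12-o(1))\log_2n$ coordinates on which $a=\gamma\mathbf 1+e$. We claim that the inequality holds on every face $F$ with free set $I$ after at most $5d/6+4$ rounds. If $\gamma=0$, this follows from Lemma 3.2, one rounding and Lemma 3.4. If no vertex of $F$ satisfies the inequality, it follows from Lemma 3.2.

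Otherwise, let $s$ be the largest value of $|z|$ over vertices of $F$ that satisfy the inequality. Since $\gamma\ge\|e\|_1$, all vertices with $|z|\le s-1$ satisfy it. Hence so does the integral polytope $F\cap\{|x|\le s-1\}$. On $F\cap\{|x|=s\}$, the inequality has the form $e\cdot x\le\beta$.

Let $G\subseteq F$ be any face on which $e\cdot x>\beta$. Integer points of $P\cap G$ have $|z|\le s-1$. By Lemma 3.3, after at most $5d/6+2$ rounds we have $|x|\le s$ on $F$, and $|x|\le s-1$ on every such $G$. Thus $|x|-s+1-d_G(x)<1$ on what remains of $F$.

One rounding gives $d_G\ge1$ on the slice $|x|=s$, so the inequality holds there by Lemma 3.4. One more round, with $\pi$ the indicator vector of $I$ in Lemma 3.1, proves the claim.

By Lemma 3.1, each further round frees one more coordinate. The total is at most $n-d/6+4\le n-\frac1{13}\log_2n$ for large $n$. ∎

## 4. Examples that show every pair of ranks occurs

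Let $\phi(x)=\sum_i\min(x_i,1-x_i)$ and
$$Q(d,H)=\{(x,y)\in[0,1]^d\times\mathbb R:\ 0\le y\le H\phi(x)\}.$$
Its integer hull is $[0,1]^d\times\{0\}$. Convexifying $x_1,\dots,x_d$ in turn shows that its split rank is at most $d$.

We use an observation of Cornuéjols and Li [5]. Let $p$ be half-integral but not integral. If changing any one fractional coordinate by $\pm\frac12$ always gives a point of $K$, then $p\in\mathcal S(K)$. Indeed, a split whose open strip contains $p$ has a nonzero coefficient on some fractional coordinate. The two corresponding points lie on opposite sides of the strip.

*Proof of Theorem 1.3.* Consider first $Q(s,1)$. By the observation and induction, its $r$-th split closure contains all half-integral points with $0\le y\le\phi(x)-r/2$. Taking $r=s-1$ shows that its split rank is $s$.

On the other hand, after $r$ rounds of $\mathcal T$ we have $y\le d_G(x)$ for every face $G$ of dimension at most $2r$. This is clear for $r=0$. Let $G$ have dimension $2r+1$ or $2r+2$, with a free coordinate $i$. The induction hypothesis gives $y\le d_G(x)+\frac12$ whenever $x_i\in\mathbb Z$, so Lemma 3.1 applies. Hence $\operatorname{rank}_{\mathcal T}Q(s,1)\le\lceil s/2\rceil\le t$.

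Next let $K_r=\mathcal T^r(Q(t,2t))$. We claim that $K_r$ contains all half-integral points with $\phi(x)\ge(r+1)/2$ and $0\le y\le t-r$. This is clear for $r=0$. By the observation, the claim for $r$ puts all half-integral points with $\phi(x)\ge(r+2)/2$ and $0\le y\le t-r-\frac12$ in $\mathcal S(K_r)$.

If moreover $0<y\le t-r-1$, no CG cut for $\mathcal S(K_r)$ removes $(x,y)$. For a cut that involves $y$, use the points $(x,y\pm\frac12)$. For any other cut, use the point $(x,0)$ of the integer hull. By (1.1), the claim holds for $r+1$. Taking $r=t-1$ shows that both ranks of $Q(t,2t)$ equal $t$.

Finally, take $Q(s,1)\times Q(t,2t)$. Cuts for either factor are cuts for the product. Conversely, cuts for the product restrict to cuts for either factor when the other is fixed at the origin. So each rank of the product is the larger of the ranks of the factors. ∎

## 5. Future directions

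Theorems 1.1 and 1.2 leave only the power of the logarithm undetermined for the two-halfspace closure. We expect the upper bound to have the right order.

**Conjecture 1.** The largest two-halfspace rank of a rational polytope in $[0,1]^n$ is $n-\Theta(\log n)$.

When $k$ is not a power of two, the leading constant remains open. For $k=3$, our bounds place it between $1/\log_23$ and $1$.

Basu and Jiang also define a closure $\mathcal P_k$ from $k$-dimensional lattice projections, which equals $\mathcal T$ for $k=2$. Our results do not determine its worst-case rank for $k\ge3$. The case $k=2$ suggests that one of the $k$ dimensions is spent on the normal of the cut.

**Conjecture 2.** For fixed $k\ge3$, the largest $\mathcal P_k$-rank of a rational polytope in $[0,1]^n$ differs from $n/(k-1)$ by at most $(\log n)^{O(1)}$.
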